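# A Sharp 2n Threshold for Rank Detection via Bounded-Degree Flattenings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koszul–Young flattenings detect the rank of a generic $n\times n\times n$ tensor, symmetric or not, up to $(2-\epsilon)n$. We prove a matching limitation, over $\mathbb R$ and $\mathbb C$. Fix $d$ and $\epsilon$, let $n$ be large, and let $M$ be a matrix of any size whose entries are polynomials of degree at most $d$ in the tensor. Then at a generic tensor of rank at least $(2+\epsilon)n$, the matrix $M$ already has a $1-\epsilon$ fraction of its largest possible rank. No additivity is assumed. As a consequence, the term-by-term bounds for bounded-degree nonlinear flattenings cannot certify border rank above $(2+o(1))n$. Rank changes by a vanishing fraction are not ruled out.

## 1 Introduction

In [LW], Luo and Wein adapted the Koszul–Young flattening used by Kothari, Moitra, and Wein [KMW24] to symmetric tensors. Together, the two papers treat

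$$T=\sum_{\ell=1}^r a^{(\ell)}\otimes a^{(\ell)}\otimes a^{(\ell)}\qquad\text{and}\qquad T=\sum_{\ell=1}^r a^{(\ell)}\otimes b^{(\ell)}\otimes c^{(\ell)}$$

with generic components in dimension $n$. In both cases $r$ can be read off from the rank of one matrix $M(T)$, as long as $r\le(2-\epsilon)n$. We ask whether a different matrix could go further.

The answer is known when $M$ is linear in $T$ and its rank is compared with $r$ times the rank of a single term. A barrier of $8n$ was proved in [EGOW18] and lowered to $6n-4$ in [GMOW19]. Lovitz [Lov26] recently lowered it to less than $2n$. For symmetric tensors, the bound $2n$ comes from cactus rank [BR13, Gał17].

This leaves two ways out. The first is to make $M$ nonlinear. For entries of degree $d$, it is shown in [KMW24] that rank additivity stops at $C(d)\,n$, for a constant depending on $d$. Doležálek and Michałek [DoM26] then showed that quadratic flattenings can already escape the cactus obstruction, and [Lov26] names their construction as a possible route to stronger lower bounds. The second way out is to let the rank of $M(T)$ depend on $r$ non-additively. This possibility is explicitly left open in [KMW24, Section 1.2].

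We show that neither gives a constant-factor change in rank beyond $(2+o(1))n$, provided the degree is bounded. For fixed $d$ and $\epsilon$ and large $n$, every $M$ of degree at most $d$ satisfies

$$\operatorname{rank}M(T)\ \ge\ (1-\epsilon)\max_{T'}\operatorname{rank}M(T')\qquad\text{for generic $T$ with $r\ge(2+\epsilon)n$ terms}$$

(Theorem 3.1). In particular, the constant in the barrier for term-by-term bounds is $2+o(1)$ for every fixed $d$ (Corollary 3.3). Both the degree bound and the loss $\epsilon$ are necessary (Remark 3.4).

The proof borrows the Taylor truncation of [EGOW18], rectangular blow-ups as in [DeM17], and the splitting of coordinates in [LW]. Lemma 2.4 is in the spirit of polynomial regularization [GT09]. The idea that a large rank deficiency is visible at bounded order appears in [BJP18].

## 2 Rank Detection

We work over $\mathbb C$ and treat two settings at once.

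* *Symmetric:* $V=\mathbb C^n$, $t(x)=x\otimes x\otimes x$, and $\kappa=3$.
* *General:* $V=(\mathbb C^n)^3$, $t(a,b,c)=a\otimes b\otimes c$, and $\kappa=(1,1,1)$.

Let $W$ be the span of the tensors $t(x)$. The copies of $\mathbb C^n$ are the *parts* of $V$. A vector of polynomials on $V$ is *homogeneous* if all its entries are homogeneous in each part, with a common multidegree. "Degree" alone means total degree.

A *flattening* is a matrix $M(T)$ of polynomials on $W$. Put

$$R_M(r):=\max_{x_1,\dots,x_r}\operatorname{rank}M\big(t(x_1)+\dots+t(x_r)\big),\qquad R_M(\infty):=\max_{T\in W}\operatorname{rank}M(T).$$

These maxima are attained generically. They are unchanged if we allow only real arguments, so the results below also hold over $\mathbb R$.

Let $E$ be a polynomial matrix on a vector space. Its *residual* $\operatorname{Res}_XE(Y)$ at a point $X$ is the map $\ker E(X)\to\operatorname{coker}E(X)$ induced by the derivative $\partial_YE(X)$. It is linear in $Y$.

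**Lemma 2.1.**

*(a) For all but finitely many $z\in\mathbb C$, we have $\operatorname{rank}E(X+zY)\ge\operatorname{rank}E(X)+\operatorname{rank}\operatorname{Res}_XE(Y)$. In particular, the residual vanishes at a point of maximal rank.*

*(b) The matrix $\begin{pmatrix}\partial_YE(X)&E(X)\\E(X)&0\end{pmatrix}$ has rank $2\operatorname{rank}E(X)+\operatorname{rank}\operatorname{Res}_XE(Y)$.*

*(c) If $E$ has maximal rank at $X$, then each $\lambda\in\ker E(X)$ is the constant term of a power series $\lambda(Y)$ with $E(X+Y)\lambda(Y)=0$.*

*Proof.* Choose bases so that $E(X)=\operatorname{diag}(I,0)$. The Schur complement of the first block of $E(X+zY)$ is $z\operatorname{Res}_XE(Y)+O(z^2)$, which gives (a). Row and column operations give (b). In (c) the Schur complement vanishes identically, so $\lambda=(0,\lambda')$ extends to $(-E_{11}^{-1}E_{12}\lambda',\lambda')$. $\square$

For a polynomial matrix $A(a)$, define

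$$\nu(A):=\min\{\operatorname{codim}U'+\operatorname{codim}U\ :\ U'^\top A(a)\,U=0\text{ for all }a\},$$

where $U',U$ range over subspaces. For linear $A$ this is the noncommutative rank. Taking the two kernels at a point of maximal rank gives the known bound [FR04]

$$\nu(A)\le2\max_a\operatorname{rank}A(a).\tag{1}$$

The next lemma handles flattenings of the form $A(a)\otimes bc^\top$. It is the source of the constant 2.

**Lemma 2.2.** *Let $A$ be linear. For generic $a_i$ and generic $b_i,c_i\in\mathbb C^p$, the matrix $\sum_{i=1}^{2p}A(a_i)\otimes b_ic_i^\top$ has rank at least $(p-\sqrt p)\,\nu(A)$.*

*Proof.* Write $\nu=\nu(A)$. Let $\Phi(p,q)$ be the generic rank of such a sum with $p+q$ terms, where $b_i\in\mathbb C^p$ and $c_i\in\mathbb C^q$.

For $p,q\ge1$, let $X$ be a generic sum with $p+q-1$ terms, viewed as a $p\times q$ block matrix. Let $U$ be the projection of $\ker X$ to the last block, and define $U'$ in the same way from the left kernel. Deleting the last block column of $X$ leaves rank $\Phi(p,q-1)$, and deleting the last block row leaves rank $\Phi(p-1,q)$. Hence

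$$\operatorname{codim}U=\operatorname{rank}X-\Phi(p,q-1),\qquad\operatorname{codim}U'=\operatorname{rank}X-\Phi(p-1,q).$$

By (1), some $A(a)$ has rank at least $\frac12(\nu-\operatorname{codim}U-\operatorname{codim}U')$ on $U'\times U$. By Lemma 2.1(a), adding the term $zA(a)\otimes e_pe_q^\top$ to $X$, for generic $z$, raises the rank by at least this much. The occurrences of $\operatorname{rank}X$ cancel, leaving

$$\Phi(p,q)\ge\tfrac12\big(\nu+\Phi(p-1,q)+\Phi(p,q-1)\big).$$

Induction and concavity of the square root now give

$$\Phi(p,q)\ge\tfrac\nu2\Big(p+q-\sqrt{(p-q)^2+p+q}\Big),$$

the case $pq=0$ being trivial. Take $q=p$. $\square$

We next describe an arbitrary linear flattening $D$. It is determined by the matrix of forms $D(t(x))$, and every matrix of forms of multidegree $\kappa$ arises in this way. Put $\rho(D):=R_D(1)$.

A *term* is a linear flattening given by $f(x)g(x)^\top$, where $f,g$ are homogeneous vectors whose multidegrees sum to $\kappa$. It is *trivial* if $f$ or $g$ is constant, and then it has rank at most one at every tensor. Otherwise it is *proper*: one factor is linear and the other is quadratic.

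**Lemma 2.3** (after [EGOW18])**.** *$D$ is a sum of at most $2\rho(D)$ trivial terms and at most $6\rho(D)$ proper terms.*

*Proof.* Near a point $x_0$ of maximal rank, write $D(t(x_0+x))=F(x)G(x)^\top$, where $F$ and $G$ are power series matrices with $\rho(D)$ columns. The component of multidegree $\kappa$ is $D(t(x))=\sum_{\alpha\le\kappa}F_\alpha G_{\kappa-\alpha}^\top$. There are at most six values of $\alpha$ other than $0$ and $\kappa$. $\square$

Fix an integer $k\ge1$, which controls the accuracy, and put $s:=2k^2(k+1)$. A *block* $\theta=(\varphi;y_1,\dots,y_{2s})$ consists of a linear map $\varphi:\mathbb C^s\to V$ and vectors $y_i\in\mathbb C^s$. It defines the tensor

$$\tau(\theta):=\sum_{i=1}^{2s}t(\varphi y_i).$$

For a linear map $\psi:\mathbb C^s\to V$ and a polynomial function $P$ of blocks, let $P^{(i)}(\theta;\psi)$ be the coefficient of $z^i$ after replacing $\varphi$ by $\varphi+z\psi$. Given $\boldsymbol\psi=(\psi_1,\dots,\psi_m)$, define

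$$\sigma(\theta;\boldsymbol\psi):=\sum_{l=1}^m\tau^{(2)}(\theta;\psi_l),\qquad\beta_m(D,\theta):=\frac1m\max_{\boldsymbol\psi}\operatorname{rank}D\big(\sigma(\theta;\boldsymbol\psi)\big),$$

and $\beta_m(D):=\max_\theta\beta_m(D,\theta)$. A coefficient of a cubic polynomial is a linear combination of four of its values, so

$$0\le\beta_m(D)\le8s\,\rho(D).\tag{2}$$

To a homogeneous vector $f$ of degree 1 or 2 we attach a matrix with $s$ columns:

$$\hat f(\theta):=\begin{cases}\big[f(\varphi e_1),\dots,f(\varphi e_s)\big]&\text{if $f$ is linear},\\[2pt]\sum_if(\varphi y_i)\,y_i^\top&\text{if $f$ is quadratic}.\end{cases}$$

For a matrix $F$ with such columns, $\hat F$ places these matrices side by side. If $f$ is linear then $f(\varphi y)=\hat fy$. Therefore, at the tensor $\tau(\theta)$,

$$fg^\top\ \text{takes the value}\ \hat f\hat g^\top,\qquad fhg^\top\ \text{takes the value}\ \hat f\Big(\sum_ih(\varphi y_i)\,y_iy_i^\top\Big)\hat g^\top.\tag{3}$$

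The first formula is for proper terms. The second is for linear vectors $f,g$ and a linear form $h$.

Our next aim is to show that $\beta_m(D)/s$ is essentially an upper bound on the number of proper terms needed for $D$. We first choose good generators for the factors of the terms.

**Lemma 2.4.** *Let $m\ge1$ and $w:=1/(78kms)$. Suppose we are given at most $6\rho$ homogeneous vectors of degree 1 or 2 and multidegree at most $\kappa$. Then there are a constant matrix $C$ with at most $6\rho/w^3$ columns, and a matrix $F$ with homogeneous columns of degree 1 or 2 and multidegree at most $\kappa$, such that:*

*(i) the given vectors lie in the $\mathbb C[V]$-module generated by the columns of $C$ and $F$;*

*(ii) for generic $\theta$ and $\boldsymbol\psi$, the matrix $[\hat F^{(1)}(\theta;\psi_1),\dots,\hat F^{(1)}(\theta;\psi_m)]$, taken modulo the column space of $[C,\hat F(\theta)]$, has a kernel of dimension at most $ms\rho/k$.*

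*Proof.* Among all pairs satisfying (i), choose one minimizing the cost $N_2+wN_1+w^3N_0$, where $N_i$ counts the columns of degree $i$. The given vectors themselves cost at most $6\rho$. Thus

$$N_2\le6\rho,\qquad N_1+N_2\le6\rho/w,\qquad N_0\le6\rho/w^3.$$

Fix generic $\theta,\boldsymbol\psi$ and put

$$E:=\big[C,\ \hat F(\theta),\ \hat F^{(1)}(\theta;\psi_1),\dots,\hat F^{(1)}(\theta;\psi_m)\big].$$

Let $\Lambda$ be the projection of $\ker E$ to the last group of columns. Append the $m$ groups to $[C,\hat F]$ one at a time, and record by how much each falls short of contributing full rank. The dimension in (ii) is the sum of these shortfalls. Since the $\psi_l$ are interchangeable, the last shortfall is the largest, and it equals $\dim\Lambda$. So it suffices to prove $\dim\Lambda\le s\rho/k$.

For $\lambda\in\ker E$, write its last group as $(\lambda_f)$, with one vector $\lambda_f\in\mathbb C^s$ for each column $f$ of $F$. Let $\Lambda_2$ be the projection of $\Lambda$ to the coordinates with $f$ quadratic, and let $\Lambda_1$ be the kernel of this projection.

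Since the $y_i$ are generic, there is $\xi\in\mathbb C^s$ for which $Z:=\sum_i(\xi^\top y_i)\,y_iy_i^\top$ is invertible. Let $\zeta\in\mathbb C^s$, to be chosen below. Substitute

$$\varphi\mapsto\varphi+x\xi^\top,\qquad\psi_m\mapsto\psi_m+x'\zeta^\top\qquad(x,x'\in V),$$

and let $E_{ij}$ be the component of $E$ of bidegree $(i,j)$ in $(x,x')$. By Lemma 2.1(c), each $\lambda\in\ker E_{00}$ extends to a power series $\sum\lambda_{ij}$ in the kernel. In bidegrees $(1,1)$ and $(0,1)$, this says

$$E_{11}\lambda=-E_{10}\lambda_{01}-E_{01}\lambda_{10}-E_{00}\lambda_{11},\qquad E_{01}\lambda=-E_{00}\lambda_{01}.\tag{4}$$

*Quadratic generators.* Set $x'=x$ in the first identity. Its left side becomes

$$2\sum_{f\text{ quadratic}}(\lambda_f^\top Z\zeta)\,f(x).$$

Its right side lies in the module generated by the columns of $E_{00}$, $E_{10}$ and $E_{01}$. Apart from $C$, the matrix $E_{00}$ has $(m+1)s(N_1+N_2)$ columns. In $E_{10}$ and $E_{01}$, a linear $f$ contributes only multiples of $f$. A quadratic $f$ contributes at most $(m+2)s$ linear vectors, each a sum of at most three homogeneous ones.

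For some $j\in[s]$, the $j$-th coordinates of the $\lambda_f$, with $f$ quadratic, range over a space of dimension at least $\dim\Lambda_2/s$. Choose $\zeta$ with $Z\zeta=e_j$. After adding the constant and linear vectors just counted, we can delete at least $\dim\Lambda_2/s$ quadratic generators and keep (i). Minimality of the cost gives

$$\frac{\dim\Lambda_2}{s}\le3(m+2)sN_2\,w+(m+1)s(N_1+N_2)\,w^3\le66\,ms\rho w.$$

*Linear generators.* If the last group of $\lambda$ lies in $\Lambda_1$, the left side of the second identity in (4) is $\sum_{f\text{ linear}}(\lambda_f^\top\zeta)f(x')$. Take $\zeta$ to be a suitable coordinate vector. After adding the columns of $E_{00}$, we can delete at least $\dim\Lambda_1/s$ linear generators. Minimality gives

$$\frac{\dim\Lambda_1}{s}\le(m+1)s(N_1+N_2)\,w^2\le12\,ms\rho w.$$

Adding the two bounds yields $\dim\Lambda/s\le78\,ms\rho w=\rho/k$. $\square$

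**Lemma 2.5.** *Let $m\ge1$ and $K(m):=2+12(78kms)^3$. Every linear flattening $D$, with $\rho=\rho(D)$, is a sum of at most $K(m)\rho$ trivial terms and $\nu$ proper terms, where*

$$\nu\le6\rho\qquad\text{and}\qquad s\nu\le\beta_m(D)+15s\rho/k.$$

*Proof.* *Step 1: a factorization.* Start from Lemma 2.3. Apply Lemma 2.4 to the left factors of the proper terms to get $(C,F)$, and to the right factors to get $(C',G)$. Expressing the factors in these generators, with homogeneous coefficients, gives

$$D(t(x))=D_0(x)+D_1(x)+F(x)H(x)G(x)^\top.$$

Here $D_0$ consists of the original trivial terms. The matrix $D_1$ consists of at most $12\rho/w^3$ trivial terms, each having a column of $C$ as its left factor or a column of $C'$ as its right factor.

The entry of $H$ between generators of multidegrees $\alpha$ and $\alpha'$ has multidegree $\kappa-\alpha-\alpha'$. Thus $H=H_0+H_1(x)$. The linear part $H_1$ joins linear generators to linear generators, and the constant part $H_0$ joins linear generators to quadratic ones.

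Each original proper term contributes to $H$ the outer product of its two coefficient vectors. The coefficient vector of its linear factor is constant. Hence $\nu:=\nu(H)\le6\rho$.

*Step 2: regrouping into $\nu$ terms.* Rescaling the parts of $V$ multiplies $H$, up to a scalar, on each side by a diagonal matrix that records the multidegrees of the generators. So this torus acts on the projective variety of pairs $(U',U)$ attaining $\nu(H)$. By the Borel fixed point theorem, some such pair is graded by multidegree.

After a change of basis within each multidegree, the nonzero entries of $H$ are therefore covered by $\nu$ rows and columns. Grouping the entries by these rows and columns writes $FHG^\top$ as a sum of $\nu$ proper terms.

*Step 3: the middle matrix at a block.* By (3), the value of $FHG^\top$ at $\tau(\theta)$ is $\hat F\hat H\hat G^\top$, where

$$\hat H(\theta):=H_0\otimes I_s+\sum_iH_1(\varphi y_i)\otimes y_iy_i^\top.$$

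We claim that for generic $\theta$,

$$\operatorname{rank}\hat H(\theta)\ge(1-2/k)\,s\nu.\tag{5}$$

It is enough to exhibit one such $\theta$. We may also replace $I_s$ by any matrix $Z_0$. Indeed, this only multiplies the block rows and block columns of the quadratic generators by $Z_0$, which cannot raise the rank.

The linear matrix $A(z,x):=zH_0+H_1(x)$ has $\nu(A)=\nu$. By Lemma 2.2, there are $a_i=(z_i,x_i)$ and $b_i,c_i\in\mathbb C^{k^2}$, for $i\le2k^2$, such that both

$$X:=\sum_iA(a_i)\otimes b_ic_i^\top\qquad\text{and}\qquad X':=\sum_iA(a_i)\otimes c_ib_i^\top$$

have rank at least $(k^2-k)\nu$.

Split $\mathbb C^s=\mathbb C^{2k^2}\oplus(\mathbb C^{k^2}\oplus\mathbb C^{k^2})^k$. Let $\varphi$ send $e_i$ to $x_i$ on the first summand and vanish on the rest. For $i\le2k^2$ and $l\le k$, let $y_{il}^\pm$ have $\pm e_i$ in the first summand, $(b_i,\pm c_i)$ in the $l$-th of the remaining summands, and zeros elsewhere. These are $4k^3\le2s$ vectors, and we pad the list with zeros. Take $Z_0=\sum\pm z_i\,y^\pm_{il}(y_{il}^\pm)^\top$.

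The resulting matrix is $\sum\pm A(a_i)\otimes y_{il}^\pm(y_{il}^\pm)^\top$. On the last $2k^3$ coordinates it consists of $k$ diagonal copies of $\begin{pmatrix}0&2X\\2X'&0\end{pmatrix}$. Its rank is therefore at least $2k(k^2-k)\nu=\frac{k-1}{k+1}s\nu$, which proves (5).

*Step 4: evaluating at $\sigma$.* Take $\theta$ and $\boldsymbol\psi$ generic. The coefficient $(\hat F\hat H\hat G^\top)^{(2)}$ equals $\hat F^{(1)}\hat H\hat G^{(1)\top}$ plus products that begin with $\hat F$ or end with $\hat G^\top$. Work modulo the column space of $[C,\hat F]$ on the left and that of $[C',\hat G]$ on the right. Then $(D-D_0)(\sigma(\theta;\boldsymbol\psi))$ becomes

$$\big[\hat F^{(1)}(\theta;\psi_l)\big]_{l\le m}\ (I_m\otimes\hat H)\ \big[\hat G^{(1)}(\theta;\psi_l)\big]_{l\le m}^\top.$$

By Lemma 2.4(ii), inequality (5) and Sylvester's rank inequality,

$$m\beta_m(D)\ge m(1-2/k)s\nu-2ms\rho/k-2\rho.$$

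The lemma follows because $\nu\le6\rho$ and $s/k\ge2$. $\square$

The last lemma goes in the opposite direction. If $D$ vanishes to first order at a block and $\beta_m(D,\theta)$ is still close to $s\nu$, then the factors of $D$ must nearly vanish on that block.

**Lemma 2.6.** *Let $D$ be a sum of $\nu$ proper terms and at most $e$ trivial terms. Let $\theta_1,\dots,\theta_j$ be blocks such that $D(\tau^{(1)}(\theta_J;\psi))=0$ for all $J$ and $\psi$. Suppose that the images of the maps $\varphi_J$, projected to any one part of $V$, span that part. Then for all $m\ge1$,*

$$R_D(\infty)\le e+2\sum_{J=1}^j\Big(s\nu-\beta_m(D,\theta_J)+\frac{2s\nu+e}{m}\Big).$$

*Proof.* Multiply $D$ on both sides by projections that kill the constant factors of the trivial terms. This lowers the rank at any tensor by at most $e$. The result $D^\circ$ is a sum of $\nu$ proper terms, say $D^\circ(t(x))=FG^\top$, and it satisfies the same vanishing hypothesis.

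Fix $\theta=\theta_J$. By (3), the hypothesis reads $\hat F^{(1)}\hat G^\top=-\hat F\hat G^{(1)\top}$ for every $\psi$. So $\hat F^{(1)}$ maps a subspace of $\mathbb C^{s\nu}$ of dimension $\operatorname{rank}\hat G$ into the column space of $\hat F$. Writing a subscript $l$ for evaluation at $\psi_l$, we have

$$D^\circ(\sigma)=\sum_l\big(\hat F_l^{(1)}\hat G_l^{(1)\top}+\hat F\hat G_l^{(2)\top}\big)+\Big(\sum_l\hat F_l^{(2)}\Big)\hat G^\top.$$

The first sum has rank at most $s\nu+m(s\nu-\operatorname{rank}\hat G)$, and the last product has rank at most $s\nu$. Therefore

$$\operatorname{rank}\hat G(\theta_J)\le s\nu-\beta_m(D,\theta_J)+\frac{2s\nu+e}{m}.$$

By transposition, the same bound holds for $\hat F(\theta_J)$.

A linear column $f$ of $F$ depends on only one part of $V$. By the spanning hypothesis, $f(V)$ lies in the sum of the column spaces of the $\hat F(\theta_J)$. The same holds for $G$. Every proper term has a linear factor, so $R_{D^\circ}(\infty)\le\sum_J\big(\operatorname{rank}\hat F(\theta_J)+\operatorname{rank}\hat G(\theta_J)\big)$. $\square$

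## 3 Main results

**Theorem 3.1 (Threshold for Bounded-Degree Flattenings).** *Fix $d\ge1$ and $0<\epsilon<1$. For all $n\ge n_0(d,\epsilon)$, the following hold in both the symmetric and the general setting.*

*(a) Every flattening $M$, of any size, whose entries have degree at most $d$ satisfies*

$$R_M(r)\ge(1-\epsilon)R_M(\infty)\qquad\text{for all }r\ge(2+\epsilon)n.$$

*(b) Some nonzero linear flattening $M$ satisfies $R_M(r)\le(1-\epsilon/4)R_M(\infty)$ for all $r\le(2-\epsilon)n$.*

Part (b) is a direct consequence of [LW]. For intuition about (a), build $T$ from slightly more than $n/s$ generic blocks, which uses about $2n$ terms. The residual of $M$ at $T$ is a linear flattening that vanishes to first order at each block. By Lemmas 2.5 and 2.6 it has small rank, unless $\beta_m$ is much smaller at the blocks of $T$ than at a fresh block. The difficulty is that the residual depends on those very blocks. However, each block is fresh for the sum of the others, and this makes the discrepancies telescope.

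We first make this precise. The degree of $M$ plays no role in this step.

**Proposition 3.2.** *Fix $\epsilon,\delta\in(0,1)$ and let $n\ge n_1(\epsilon,\delta)$. For every flattening $M$ there is a sum $T$ of at most $(2+\epsilon)n$ tensors $t(x)$ such that $\operatorname{rank}\operatorname{Res}_TM(S)\le\delta R_M(\infty)$ for all $S\in W$.*

*Proof.* Put $N:=R_M(\infty)$ and $k:=\lceil232/(\epsilon\delta)\rceil$, and let $s$ and $K(\cdot)$ be as in Section 2. Define

$$m_0:=1,\qquad m_{i+1}:=k\big(12+K(m_i)\big),\qquad j_0:=\lceil n/s\rceil,\qquad h:=\lceil\epsilon n/2\rceil.$$

Assume that $n\ge kK(m_k)$ and $\epsilon n\ge4s(k+1)$.

Consider the tensors of the form

$$T=\tau(\theta_1)+\dots+\tau(\theta_j)+t(x_1)+\dots+t(x_r).\tag{6}$$

Let $R(j,r)\le N$ be the generic rank of $M$ on this family. It is nondecreasing in $j$ and $r$.

For $j_0\le j\le j_0+k$ and $0\le r<h$, choose generic parameters in (6), and let $D_{j,r}:=\operatorname{Res}_TM$. Each of these tensors has at most $2s(j_0+k)+h-1\le(2+\epsilon)n$ terms. It remains to find one pair $(j,r)$ with $R_{D_{j,r}}(\infty)\le\delta N$.

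Put $\rho_{j,r}:=\rho(D_{j,r})$ and $\Delta_{j,r}:=R(j,r)-R(j-1,r)$. Lemma 2.1(a) gives $\rho_{j,r}\le R(j,r+1)-R(j,r)$. Since a block has $2s$ terms, we also have $\Delta_{j,r}\le R(j-1,r+2s)-R(j-1,r)$. Summing over $r$,

$$\sum_{r<h}\rho_{j,r}\le N,\qquad\sum_{r<h}\Delta_{j,r}\le2sN.\tag{7}$$

As a function of the parameters in (6), the matrix $M(T)$ has maximal rank at the chosen point. By Lemma 2.1(a) again,

$$D_{j,r}\big(\tau^{(1)}(\theta_J;\psi)\big)=0\qquad\text{for all $J\le j$ and all $\psi$}.\tag{8}$$

*Comparing old and fresh blocks.* We claim that for $j>j_0$, every $J\le j$, and every $m\in\{m_0,\dots,m_k\}$,

$$\beta_m(D_{j,r},\theta_J)\ge\beta_m(D_{j-1,r})-2\Delta_{j,r}/m.\tag{9}$$

Consider the matrix

$$\begin{pmatrix}\partial_SM(T)&M(T)\\M(T)&0\end{pmatrix},\qquad S=\sigma(\theta;\boldsymbol\psi).$$

Let $\omega_{\rm new}(j,r)$ be its maximal rank over all $T$ in (6), all $\theta$, and all $\boldsymbol\psi$. Let $\omega_{\rm old}(j,r)$ be the maximum under the constraint $\theta=\theta_J$. By symmetry this does not depend on $J$. Since our parameters are generic, Lemma 2.1(b) gives

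$$\omega_{\rm new}(j,r)=2R(j,r)+m\beta_m(D_{j,r}),\qquad\omega_{\rm old}(j,r)=2R(j,r)+m\beta_m(D_{j,r},\theta_J).$$

Now replace $(\varphi_J,\boldsymbol\psi)$ by $(z^2\varphi_J,z^{-1}\boldsymbol\psi)$. This leaves $\sigma(\theta_J;\boldsymbol\psi)$ unchanged and multiplies $\tau(\theta_J)$ by $z^6$. Letting $z\to0$ shows that $\omega_{\rm old}(j,r)\ge\omega_{\rm new}(j-1,r)$, which is (9).

*Telescoping.* For $0\le i<k$, put $j=j_0+k-i$. Decompose $D_{j,r}$ by Lemma 2.5 with $m=m_i$. Then apply Lemma 2.6 with $m=m_{i+1}$ to the first $j_0$ blocks. They span each part because $j_0s\ge n$, and they satisfy the vanishing hypothesis by (8).

Our choices ensure that

$$\frac{2s\nu+e}{m_{i+1}}\le\frac{s\rho_{j,r}}{k},\qquad e:=K(m_i)\rho_{j,r}\le\frac{2j_0s\rho_{j,r}}{k},\qquad m_{i+1}\ge k.$$

Combining the two lemmas with (9), we obtain

$$R_{D_{j,r}}(\infty)\le2j_0\Big(\beta_{m_i}(D_{j,r})-\beta_{m_{i+1}}(D_{j-1,r})+\frac{17s\rho_{j,r}+2\Delta_{j,r}}{k}\Big).$$

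Sum over $i$. The $\beta$ terms telescope, and by (2) their total is at most $8s\rho_{j_0+k,r}$. Then sum over $r$ and use (7). The $kh$ numbers $R_{D_{j,r}}(\infty)$ add up to at most $2j_0(8+17+4)sN\le116\,nN$. One of them is therefore at most $116\,nN/(kh)\le\delta N$. $\square$

*Proof of Theorem 3.1.* (a) Let $N:=R_M(\infty)$. Passing to a submatrix, we may assume that $M$ is $N\times N$ and $\det M\not\equiv0$. Choose $S\in W$ at which the top-degree part of $\det M$ is nonzero. Then for every $T$, the polynomial $\det M(T+zS)$ is nonzero and has degree at most $dN$ in $z$. Take the Smith form over $\mathbb C[[z]]$:

$$M(T+zS)=P(z)\,\Sigma(z)\,Q(z),\qquad\Sigma=\operatorname{diag}(z^{\mu_1},\dots,z^{\mu_N}),\qquad\sum_i\mu_i\le dN.$$

The corank of $M(T)$ is the number of positive $\mu_i$.

For $L\ge1$, let $M_L(T)$ be the $\mathbb C$-linear map given by $M(T+zS)$ on $(\mathbb C[z]/z^L)^N$. This is a flattening of size $LN$. We claim that

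$$\operatorname{rank}\operatorname{Res}_TM_L(S)=\#\{i:\mu_i=L\}.\tag{10}$$

The derivative $\partial_SM_L(T)$ is multiplication by $P'\Sigma Q+P\Sigma'Q+P\Sigma Q'$. The first summand kills the kernel of $M_L(T)$, and the third maps into its image. So we may assume $P=Q=I$ and examine one entry $z^\mu$, whose derivative is $\mu z^{\mu-1}$.

* If $\mu<L$, the kernel consists of the multiples of $z^{L-\mu}$. The derivative sends them to multiples of $z^{L-1}$, which lie in the image.
* If $\mu=L$, the entry is zero and its derivative has rank one.
* If $\mu>L$, the derivative is zero.

This proves (10).

Put $\ell:=\lceil2d/\epsilon\rceil$. Apply Proposition 3.2 with $\delta=\epsilon/(2\ell^2)$ to $M_1\oplus\dots\oplus M_\ell$, which has size at most $\ell^2N$. By (10), the resulting tensor $T$ has at most $\epsilon N/2$ exponents in $[1,\ell]$. It has at most $dN/\ell\le\epsilon N/2$ exponents larger than $\ell$. Hence $\operatorname{rank}M(T)\ge(1-\epsilon)N$. Since $T$ has at most $(2+\epsilon)n$ terms and $R_M$ is nondecreasing, (a) follows.

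(b) For $p\ge1$ with $2p+1<n$, the linear flattening $M(T;p)$ of [LW] has rank at most $\binom{2p}{p}$ at every rank-1 tensor, symmetric or not. By [LW, Theorem 3.1], it has rank $r\binom{2p}{p}$ at a generic symmetric tensor with $r\le(2-\frac1{p+1})n-(6p+2)$ terms. Fix $p\ge3/\epsilon$. For large $n$ we get $R_M(\infty)\ge(2-\epsilon/2)n\binom{2p}{p}$ in either setting. Since $R_M(r)\le r\binom{2p}{p}$, part (b) follows. $\square$

Flattenings are usually applied to border rank through a term-by-term bound. Expand

$$M\big(z_1t(x_1)+\dots+z_rt(x_r)\big)=\sum_{\alpha\in\mathbb N^r}z^\alpha M_\alpha(x_1,\dots,x_r),\qquad B_M(r):=\sum_\alpha\max_x\operatorname{rank}M_\alpha(x).$$

Then $\operatorname{rank}M(T)>B_M(r)$ certifies that $T$ has border rank greater than $r$. For these certificates the barrier involves no loss in rank.

**Corollary 3.3.** *Fix $d\ge1$ and $0<\epsilon<1$, and let $n$ be sufficiently large. Every flattening $M$ of degree at most $d$ satisfies $B_M(r)\ge R_M(\infty)$ for all $r\ge(2+\epsilon)n$.*

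*Proof.* Split $M$ into its homogeneous components. Over these, $B_M(r)$ is additive and $R_M(\infty)$ is subadditive. The constant component is trivial, so assume that $M$ is homogeneous of positive degree.

Grouping the exponents $\alpha$ by support shows that $B_M(r)$ is a nonnegative combination of $\binom r1,\dots,\binom rd$. Hence $B_M(r)/r$ is nondecreasing. Put $r':=\lceil(2+\epsilon/10)n\rceil$. By Theorem 3.1(a), for large $n$,

$$B_M(r)\ge\frac r{r'}R_M(r')\ge\frac r{r'}\Big(1-\frac\epsilon{10}\Big)R_M(\infty)\ge R_M(\infty).\qquad\square$$

The bound for Kronecker–Koszul flattenings in [DoM26, Corollary 3.5] estimates each ordered tuple of rank-1 terms separately, so it is at least $B_M(r)$. When the tensor power is bounded, it therefore cannot certify border rank above $(2+o(1))n$ for $n\times n\times n$ tensors, however large the exterior powers are.

**Remark 3.4.** Neither restriction in Theorem 3.1(a) can be dropped. By counting dimensions, for large $n$ some nonzero polynomial vanishes on all tensors of rank at most $n^2/10$. This polynomial is a $1\times1$ flattening of high degree whose rank drops from 1 to 0. By [Val79], it is also the determinant of a flattening of degree one, whose rank drops by at least one. The theorem thus leaves open rank detection based on relative changes in rank that tend to zero, and it is not a lower bound against arbitrary algorithms.
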